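\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\alg}{\mathrm{A}}
\newcommand{\Eb}{\mathrm{Eb}}
\newcommand{\Deb}{\mathrm{Deb}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Empirical Bayes improves Truth Discovery\\ without knowing the workers' competence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A truth discovery algorithm combines the answers of workers whose competence is unknown. Ben Shabat, Meir and Azriel proposed to follow it with an Empirical Bayes step. Their condition for the step to help depends on the unknown distribution. For Gaussian workers we remove this condition. We give one variance estimator $\psi^*$, computed from the algorithm's residuals, with which the step strictly lowers the risk for all true answers and all competences. This holds for five or more questions and every algorithm that respects shifts, scalings and orthogonal maps of the data, unless it always copies some worker. Variants cover four questions and algorithms such as the coordinatewise median. The result is sharp: a continuous estimator with the same invariances is safe for all these algorithms if and only if it never exceeds $2\psi^*$. Finally, with three or more questions, the only admissible shift- and scale-equivariant algorithms are those that copy one fixed worker.
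\end{abstract}

\section{Introduction}
In 1796 the Astronomer Royal, Nevil Maskelyne, dismissed an assistant whose timings of stars disagreed with his own. This is the simplest way to settle a conflict between sources: pick one in advance and believe it. Modern \emph{truth discovery} algorithms instead compare the workers with each other, infer who is competent, and weigh the answers accordingly.

\citet{BMA} suggested improving such an algorithm by shrinking its output with the Empirical Bayes estimator. When competences are known, they proved that this beats the best linear unbiased estimator. Their main theorem, for unknown competences, expresses the reduction in risk through covariances and says that the step helps exactly when this expression is positive. The sign depends on the unknown answers and competences, and the theorem supplies no variance estimator that makes it positive.

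The obstacle is that the same data determine the weights, the aggregate and the variance estimate. The aggregate is then not normal, and the variance estimate is not independent of it. \citet{George} overcame the second difficulty for two workers with constant weights. We ask:

\medskip\noindent
\textbf{Is there a single Empirical Bayes step that improves a black-box truth discovery algorithm, whatever the true answers and the competences are?}
\medskip

Section~\ref{sec:prelim} gives the background. In Section~\ref{sec:known} we find how much shrinkage an algorithm with data-dependent weights tolerates at given competences.

Section~\ref{sec:unknown} contains the main results. Minimizing the tolerated amount over all competences gives an estimator that always works (Theorem~\ref{thm:main}). The resulting condition is also necessary (Theorem~\ref{thm:converse}). Among shift- and scale-equivariant algorithms, Maskelyne's is the only kind that cannot be improved at all (Theorem~\ref{thm:dictator}).

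Section~\ref{sec:eval} evaluates the size of the gain, and Section~\ref{sec:related} discusses earlier work. Proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}
There are $n\ge2$ workers and $m$ questions, and $N:=(n-1)m$. The projection $Py:=y-\bar y\vec1$ centers a vector $y\in\R^m$. The probability simplex in $\R^n$ is $\Delta$.

\subsection{Model and Notation}
\paragraph{Noise Model} We use the additive white Gaussian (AWG) model of \citet{BMA}. The dataset $\XX\in\R^{n\times m}$ has independent rows $X_i\sim\mathcal N(\mu,\sigma_i^2I_m)$. Both $\mu\in\R^m$ and $\sigma\in(0,\infty)^n$ are unknown. We write $cO\XX+v$ for the dataset with rows $cOX_i+v$.

\paragraph{Evaluation} An algorithm is a measurable map $\alg:\R^{n\times m}\to\R^m$. Its risk is $\calR(\alg):=E_{\mu,\sigma}\|\alg(\XX)-\mu\|^2$. It is \emph{admissible} if no algorithm has risk at most as large at all parameters and smaller at some.

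\paragraph{Algorithms} We call $\alg$
\begin{itemize}
\item \emph{regular} if its risk is finite and $\alg(c\XX+v)=c\alg(\XX)+v$ for all $c>0$ and $v\in\R^m$;
\item \emph{neutral} if it is regular and $\alg(O\XX)=O\alg(\XX)$ for all signed permutation matrices $O$;
\item \emph{isotropic} if it is regular and this identity holds for all orthogonal $O$.
\end{itemize}
Neutral algorithms are unbiased, as one sees by taking $O=-I$. No smoothness is assumed.

For example, start from the plain mean. Repeatedly compute nonnegative weights from the ratios of the workers' distances to the current estimate, and take the weighted mean. This is the pattern of CATD and CRH \citep{CATD,CRH}, and it is isotropic for any weight formula and any number of rounds. The coordinatewise median and trimmed means are neutral.

The \emph{rotated run} of a regular algorithm outputs $O^\top\alg(O\XX)$, where $O$ is an independent, uniformly random orthogonal matrix. It calls $\alg$ once. It has the same risk as $\alg$, because that risk does not depend on $\mu$.

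A \emph{selection rule} satisfies $\alg(\XX)\in\{X_1,\dots,X_n\}$ almost everywhere. A \emph{dictator} satisfies $\alg(\XX)=X_i$ almost everywhere for one fixed $i$.

\subsection{The Best Linear Unbiased Estimator (BLUE)}
Let $\tau:=(\sum_i\sigma_i^{-2})^{-1}$ and $\lambda^\sigma_i:=\tau/\sigma_i^2$. The BLUE is
\[
B:=\textstyle\sum_i\lambda^\sigma_iX_i\sim\mathcal N(\mu,\tau I_m).
\]
It cannot be computed without the competences, and we use it only in the analysis. As $\sigma$ varies, $\lambda^\sigma$ runs through the interior of $\Delta$.

\subsection{The Empirical Bayes Estimator (EBE)}
Let $Y$ be the output of $\alg$, and let $\rr$ be the matrix of \emph{residuals} $r_i:=X_i-Y$. A \emph{variance rule} is a measurable $\psi:\R^{n\times m}\to[0,\infty)$ with $\psi(cO\rr)=c^2\psi(\rr)$ for $c>0$ and orthogonal $O$.

\begin{definition}
With $\rho:=\max_i\|r_i\|^2$, the Empirical Bayes step and its damped version are
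\[
\Eb^\psi_\alg:=Y-\frac{(m-3)\psi(\rr)}{\|PY\|^2}PY,
\qquad
\Deb^\psi_\alg:=Y-\frac{(m-3)\psi(\rr)}{4\rho+\|PY\|^2}PY.
\]
\end{definition}
The first of these is Algorithm~2 of \citet{BMA}.

\begin{theorem}[\citealp{BMA}, Theorem 4.1]\label{thm:BMA}
Let $\alg$ be unbiased and $m>3$. Then $\calR(\Eb^\psi_\alg)<\calR(\alg)$ for all $\mu$ if and only if, for all $\mu$,
\begin{equation}\label{eq:BMA}
2(m-3)\sum_j\mathrm{Cov}\Big(Y_j,\frac{\psi\,(PY)_j}{\|PY\|^2}\Big)-(m-3)^2E\frac{\psi^2}{\|PY\|^2}>0.
\end{equation}
\end{theorem}
The left side of \eqref{eq:BMA} is the difference of the two risks, so this equivalence needs no noise model. A guarantee does need one. If $\rr$ is a residual matrix of a neutral algorithm and $\XX=\mu\pm\rr$ with a random sign, then the algorithm is exact and any shrinkage harms it.

\section{Known Competence}\label{sec:known}
We first fix the competences and look for the quantity that plays the role of the variance of $Y$. For $\lambda\in\Delta$, put $r_\lambda:=\sum_i\lambda_ir_i$ and
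\begin{equation}\label{eq:F}
F_\lambda(\rr):=\frac1{N+2}\sum_i\lambda_i\|r_i-r_\lambda\|^2+\frac1m\|r_\lambda\|^2.
\end{equation}
At $\lambda=\lambda^\sigma$, the first term estimates $\tau$ from the scatter of the workers around $B$. The second equals $\|Y-B\|^2/m$, the extra error per question of not using the BLUE. Let
\[
\kappa:=1\quad\text{if }m\ge5,\qquad \kappa:=1/(4\sqrt n)\quad\text{if }m=4.
\]

\begin{proposition}\label{prop:known}
Let $m>3$, fix $\mu,\sigma$, write $F:=F_{\lambda^\sigma}(\rr)$, and let $\psi$ be a variance rule.
\begin{enumerate}
\item[(a)] Let $\alg$ be isotropic, or the rotated run of a regular algorithm. If $\psi\le2\kappa F$ almost surely, then
\[
\calR(\alg)-\calR(\Eb^\psi_\alg)\ge(m-3)^2E\frac{\psi(2\kappa F-\psi)}{\|PY\|^2}.
\]
\item[(b)] Let $\alg$ be neutral. If $\psi\le2F$ almost surely, then
\[
\calR(\alg)-\calR(\Deb^\psi_\alg)\ge(m-3)^2E\frac{\psi(2F-\psi)}{4\rho+\|PB\|^2+\|Y-B\|^2}.
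\]
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{apx:known}. For a single normal worker, a guess of the variance is harmless up to twice the true value. The proposition extends this to non-normal outputs with dependent variance estimates, with $F$ in place of the true value.

\section{Estimated Competence}\label{sec:unknown}
The competences enter $F$ only through a point of $\Delta$. We can therefore use the point that is least favorable to shrinkage.

\subsection{A Variance Estimator That Always Works}
\begin{definition}
$\psi^*(\rr):=\min_{\lambda\in\Delta}F_\lambda(\rr)$.
\end{definition}
This is a continuous variance rule. Since
\[
F_\lambda(\rr)=\frac1{N+2}\sum_i\lambda_i\|r_i\|^2+\Big(\frac1m-\frac1{N+2}\Big)\|r_\lambda\|^2
\]
and $N+2>m$, it is the value of a convex quadratic program in $n$ variables. Moreover,
\begin{equation}\label{eq:nearest}
\frac{\min_i\|r_i\|^2}{N+2}\le\psi^*(\rr)\le\frac{\min_i\|r_i\|^2}{m}.
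\end{equation}

\begin{algorithm}[h]
\caption{$\Eb^{\kappa\psi^*}_\alg$ for unknown competence}\label{alg:one}
\KwIn{Dataset $\XX\in\R^{n\times m}$}
$Y\gets\alg(\XX)$ and $r_i\gets X_i-Y$ for $i=1,\dots,n$\;
$\hat\sigma^2\gets\kappa\min_{\lambda\in\Delta}F_\lambda(\rr)$\;
\Return $Y-(m-3)\hat\sigma^2PY/\|PY\|^2$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
In the AWG model with $n\ge2$ and $m>3$, the following hold for all $\mu$ and $\sigma$.
\begin{enumerate}
\item[(a)] If $\alg$ is isotropic, then $\calR(\Eb^\psi_\alg)\le\calR(\alg)$ for every variance rule $\psi\le2\kappa\psi^*$. Furthermore,
\begin{equation}\label{eq:gain}
\calR(\alg)-\calR(\Eb^{\kappa\psi^*}_\alg)\ge\frac{(m-3)^2\kappa^2(E\psi^*)^2}{\|P\mu\|^2+\calR(\alg)},
\end{equation}
and the right side is positive unless $\alg$ is a selection rule.
\item[(b)] If $\alg$ is neutral, then $\calR(\Deb^\psi_\alg)\le\calR(\alg)$ for every variance rule $\psi\le2\psi^*$. For $\psi=\psi^*$ the inequality is strict unless $\alg$ is a selection rule.
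\item[(c)] If $\alg$ is only regular, and possibly biased, then (a) holds when the step is applied to its rotated run.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{apx:main}. In words, with the estimator $\kappa\psi^*$, Condition~\eqref{eq:BMA} holds at every parameter for every isotropic algorithm other than a selection rule. One can also skip the quadratic program. The same proof works with the left side of \eqref{eq:nearest} in place of $\psi^*$, and that needs only the distance from the output to the nearest worker.

\subsection{The Condition Is Necessary}
Call $\psi$ \emph{safe} if $\calR(\Eb^\psi_\alg)\le\calR(\alg)$ for all isotropic $\alg$ and all $\mu,\sigma$. Call $\rr$ \emph{attainable} if $\sum_iw_ir_i=0$ for some real weights with $\sum_iw_i=1$. These are exactly the residual matrices that isotropic algorithms can produce.

\begin{theorem}\label{thm:converse}
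Let $m\ge5$. A continuous variance rule $\psi$ is safe if and only if
\[
\psi(\rr)\le2\psi^*(\rr)\quad\text{for every attainable }\rr.
\]
\end{theorem}
The proof is in Appendix~\ref{apx:converse}. Like Theorem~\ref{thm:BMA}, this is an equivalence, but its condition contains no expectation and no unknown parameter.

For instance, the workers' average residual variance $\sum_i\|r_i\|^2/(n(m-1))$, which is the heuristic described in Section~5 of \citet{BMA}, is not safe. With $n\ge3$ equally competent workers, the untruncated step based on it is worse than the plain mean at every $\mu$ (Appendix~\ref{apx:converse}).

\subsection{Algorithms That Cannot Be Improved}
Theorem~\ref{thm:main} gives no gain for selection rules, and it assumes scale equivariance. If the shrinkage may be tailored to the algorithm, each of these restrictions can be relaxed.

\begin{theorem}\label{thm:dictator}
Let $m\ge3$. Let $\alg$ have finite risk and satisfy $\alg(\XX+v)=\alg(\XX)+v$ for all $v$. Some algorithm has strictly smaller risk than $\alg$ at every $\mu,\sigma$ if either
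\begin{enumerate}
\item[(i)] $\alg$ is not a selection rule, or
\item[(ii)] $\alg$ is regular and is not a dictator.
\end{enumerate}
Dictators are admissible. Hence a regular algorithm is admissible if and only if it is a dictator.
\end{theorem}
The proof is in Appendix~\ref{apx:dictator}. The bound $m\ge3$ is exact. For $m\le2$ the plain mean is admissible when all $\sigma_i$ are known to equal $1$ \citep{Stein56}. By strict convexity of the loss, an algorithm that is never worse must equal the mean almost everywhere.

\section{Evaluation}\label{sec:eval}
We measure the gain analytically, for many questions. Fix $n$ and $\sigma$, and let $m\to\infty$ with $\|P\mu\|^2/m\to s^2<\infty$. Let $\alg$ be an isotropic weighted mean whose weights converge in probability to a constant vector $w$. Put
\[
v:=\sum_iw_i^2\sigma_i^2,\qquad
v^*:=\min_{\lambda\in\Delta}\sum_i\sigma_i^2\Big[\frac{\lambda_i(1-\lambda_i)}{n-1}+(w_i-\lambda_i)^2\Big].
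\]
The limiting loss per question of $Y-\beta PY$ is $(1-\beta)^2v+\beta^2s^2$. An oracle that chooses $\beta$ therefore gains $v^2/(s^2+v)$ per question.

\begin{proposition}\label{prop:eval}
In this setting $v^*\le v$, and
\[
\liminf_{m\to\infty}\frac{\calR(\alg)-\calR(\Eb^{\psi^*}_\alg)}m\ge\Big[1-\Big(1-\frac{v^*}v\Big)^2\Big]\frac{v^2}{s^2+v}.
\]
For the plain mean, the bracket is at least $15/16$ for all $n$ and $\sigma$. It equals $1$ when the competences are equal.
\end{proposition}
The proof is in Appendix~\ref{apx:eval}. The bracket can be small when one worker receives almost all the weight. By Theorem~\ref{thm:converse} and \eqref{eq:nearest}, every continuous safe rule shrinks little when the output is close to a worker.

\section{Related work}\label{sec:related}
The two-step scheme and the question studied here are due to \citet{BMA}. Besides Theorem~\ref{thm:BMA}, they derive simpler conditions when the aggregate is exactly normal. These conditions still involve its unknown variance.

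The closest unconditional result we know is that of \citet{George}. For $n=2$ and $m\ge3$, he shows that Stein estimators dominate $wX_1+(1-w)X_2$ for each constant $w\in(0,1)$, although no independent estimate of scale exists. \citet{Krish} improved his condition, and \citet{Sarkar} considered several populations. To our knowledge, the weights in this line of work are constant or come from separate variance estimates, as they also do in \citet{Loh}. Here the weights may be learned from the answers being aggregated, and the algorithm need not be a weighted mean.

Several of our tools are classical. The divisor $N+2$ is that of \citet{JS}, and Gaussian integration by parts is from \citet{Stein81}. The use of the divergence theorem and superharmonicity for spherical errors follows \citet{BS}. Damped denominators go back to \citet{Stein56}. They were used for general location families by \citet{Brown}, and \citet{Xu} studied shrinkage under sign-invariant errors. Our contribution is the reduction of a black-box algorithm to the function \eqref{eq:F}, the estimator $\psi^*$ with its converse, and the uniformity over all competences in Theorem~\ref{thm:dictator}.

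\section{Conclusion}
For Gaussian workers, the Empirical Bayes step can be guaranteed to help with no knowledge of competence and no access to the inside of the algorithm. For $m\ge5$, the continuous safe variance rules are exactly those bounded by $2\psi^*$.

We do not claim that the constant $\kappa$ for the undamped step at $m=4$ is sharp. Other open directions are missing answers, non-Gaussian noise, and larger gains for particular algorithms.

\appendix
\section{The Distribution of the Aggregate}\label{apx:dist}
Fix $\mu,\sigma$ and write $\lambda=\lambda^\sigma$. Define
\begin{equation}\label{eq:Q}
Q:=\frac1\tau\sum_i\lambda_i\|X_i-B\|^2=\frac1\tau\sum_{i<k}\lambda_i\lambda_k\|X_i-X_k\|^2,
\qquad S:=\frac{\XX-B}{\sqrt Q}.
\end{equation}
For each question $j$, the vector $((X_{ij}-\mu_j)/\sigma_i)_i$ is standard normal in $\R^n$. Its coordinate along the unit vector $(\sqrt{\lambda_i})_i$ is $(B_j-\mu_j)/\sqrt\tau$. Its orthogonal component is $((X_{ij}-B_j)/\sigma_i)_i$. Hence $B$, $Q$ and $S$ are independent, and $Q\sim\chi^2_N$. Also, $S$ is bounded, and $OS$ has the law of $S$ for every orthogonal $O$.

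For regular $\alg$ we have $Y=B+\sqrt Q\,\alg(S)$ and $\rr=\sqrt Q\,(S-\alg(S))$. Therefore
\begin{equation}\label{eq:scale}
\psi=aQ,\quad\rho=\rho_0Q,\quad\|Y-B\|^2=\eta Q,\quad F=fQ,\quad f:=\frac\tau{N+2}+\frac\eta m,
\end{equation}
where $a,\rho_0,\eta$ are functions of $S$. Since $B-Y=r_\lambda$, we have $\eta\le\rho_0$.

Suppose $\alg$ is isotropic or neutral. Replace $S$ by $OS$, with $O$ independent and uniform on the corresponding group. This preserves all joint laws, leaves $a,\rho_0,\eta$ unchanged, and turns $\alg(S)$ into $O\alg(S)$. We may thus compute as if, given $S$,
\begin{equation}\label{eq:rep}
Y=\mu+\sqrt\tau Z+\sqrt{\eta Q}\,U,
\end{equation}
where $Z\sim\mathcal N(0,I_m)$, $Q$ and the unit vector $U$ are independent. In the isotropic case $U$ is uniform on the sphere. In the neutral case $U$ has the law of $-U$, and $E[UU^\top]=I_m/m$.

The rotated run outputs $B+\sqrt Q\,O^\top\alg(S')$, where $S'=OS$ is independent of $O$. Conditioning on $S'$ again gives \eqref{eq:scale} and \eqref{eq:rep} with uniform $U$. In particular, the rotated run is unbiased.

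Weighting the $\chi^2_N$ law by $Q$ or by $Q^2$ gives $\chi^2_{N+2}$ or $\chi^2_{N+4}$, respectively. For nonincreasing $g\ge0$, Chebyshev's association inequality under $\chi^2_{N+2}$ gives
\begin{equation}\label{eq:cheb}
E[Q^2g(Q)]\le(N+2)E[Qg(Q)].
\end{equation}

\begin{lemma}\label{lem:u}
Let $m>3$ and $u_\tau(y):=E\|P(y+\sqrt\tau Z)\|^{-2}$. Then $u_\tau(y)\le3/(3\tau+\|Py\|^2)$, and $\|Py\|^2u_\tau(y)\to1$ as $\|Py\|\to\infty$.
\end{lemma}
\begin{proof}
Let $J$ be Poisson with mean $\|Py\|^2/(2\tau)$. The Poisson mixture form of the noncentral chi-square law gives
\[
\tau u_\tau(y)=E\frac1{m-3+2J},\qquad
\|Py\|^2u_\tau(y)=E\Big[\frac{2J}{m-5+2J};\,J\ge1\Big].
\]
The limit follows by bounded convergence. Since $m\ge4$, the quantity $(3\tau+\|Py\|^2)u_\tau(y)$ is at most the expectation of $\frac3{1+2J}+\frac{2J}{2J-1}$. This expression equals $3$ for $J=0,1$ and is smaller for $J\ge2$.
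\end{proof}

\section{Proofs}
The \emph{gain} from replacing $Y$ by $Y-g$ is the decrease in risk, $2E\langle Y-\mu,g\rangle-E\|g\|^2$.

\subsection{Proposition~\ref{prop:known}}\label{apx:known}
We condition on $S$ and use \eqref{eq:scale} and \eqref{eq:rep}. All the conditional expectations below are finite. The final lower bounds are nonnegative and $\calR(\alg)<\infty$, so the bounds can be integrated over $S$.

\begin{proof}[Proof of (a)]
Let $G(y):=Py/\|Py\|^2$. As $P$ has rank $m-1\ge3$, $G$ is weakly differentiable and $\operatorname{div}G=(m-3)\|Py\|^{-2}$. Its smoothing $\bar G(y):=EG(y+\sqrt\tau Z)$ has divergence $(m-3)u_\tau$. Let $V$ be independent and uniform in the unit ball. Gaussian integration by parts and the divergence theorem give
\begin{align*}
E\langle\sqrt\tau Z,G(y+\sqrt\tau Z)\rangle&=(m-3)\tau u_\tau(y),\\
E\langle tU,\bar G(\mu+tU)\rangle&=(m-3)\frac{t^2}mEu_\tau(\mu+tV).
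\end{align*}
The step subtracts $(m-3)aQG(Y)$. Its conditional gain is therefore exactly
\begin{equation}\label{eq:exact}
(m-3)^2\Big[2a\Big(\tau I_1+\frac\eta mI_2\Big)-a^2I_0\Big],
\end{equation}
where
\begin{gather*}
I_0:=E[Q^2u_\tau(\mu+\sqrt{\eta Q}\,U)],\qquad I_1:=E[Qu_\tau(\mu+\sqrt{\eta Q}\,U)],\\
I_2:=E[Q^2u_\tau(\mu+\sqrt{\eta Q}\,V)].
\end{gather*}
It suffices to prove
\begin{equation}\label{eq:compare}
(N+2)I_1\ge\kappa I_0\qquad\text{and}\qquad I_2\ge\kappa I_0.
\end{equation}
Indeed, \eqref{eq:exact} is then at least $(m-3)^2a(2\kappa f-a)I_0$, which is the conditional form of the claim.

\emph{The case $m\ge5$.} For $\epsilon>0$, the Laplacian of $(\epsilon+\|Py\|^2)^{-1}$ is
\[
-\frac{2(m-1)}{(\epsilon+\|Py\|^2)^2}+\frac{8\|Py\|^2}{(\epsilon+\|Py\|^2)^3}\le0.
\]
Its spherical means about any center are thus nonincreasing in the radius. Average over the center $\mu+\sqrt\tau Z$ and let $\epsilon\downarrow0$. It follows that $t\mapsto Eu_\tau(\mu+tU)$ is nonincreasing. This gives $I_2\ge I_0$, and \eqref{eq:cheb} gives $(N+2)I_1\ge I_0$.

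\emph{The case $m=4$.} Now $N+4=4n$ and $E\|PU\|^2=3/4$. Put $T:=\|P\mu\|^2+3\tau+3n\eta$. Jensen's inequality under the weighted laws of $Q$ shows that $(N+2)I_1$ and $I_2$ are both at least $N(N+2)/T$.

To bound $I_0$, compare the laws $\chi^2_{4n}$ and $n\chi^2_4$. At the point $4nx$, the ratio of their densities is $(c_{2n}/c_2)(xe^{1-x})^{2n-2}$, where $c_k:=k^ke^{-k}/\Gamma(k)$. By Stirling's bounds this is at most $e^{1/24}\sqrt n$. If $Q\sim n\chi^2_4$, then $\sqrt{\eta Q}\,U\sim\mathcal N(0,n\eta I_4)$. Lemma~\ref{lem:u} now gives
\[
I_0\le N(N+2)e^{1/24}\sqrt n\,u_{\tau+n\eta}(\mu)\le4\sqrt n\,N(N+2)/T,
\]
which proves \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of (b)]
Put $h:=\sqrt{\eta Q}\,U$, $H:=\|h\|^2$ and $b:=4\rho$, so that $b\ge4H$. Let
\[
y:=PB,\quad k:=Ph,\quad W:=b+\|y\|^2+H,\quad G_b(x):=\frac{Px}{b+\|Px\|^2}.
\]
Almost surely $b>0$ and $y\ne0$. We claim three bounds for the expectation over $U$ alone:
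\begin{equation}\label{eq:three}
\begin{gathered}
E_U\operatorname{div}G_b(Y)\ge\frac{m-3}W,\qquad
E_U\langle h,G_b(Y)\rangle\ge\frac{(m-3)H}{mW},\\
E_U\|G_b(Y)\|^2\le\frac1W.
\end{gathered}
\end{equation}
The first follows from $\operatorname{div}G_b(x)\ge(m-3)/(b+\|Px\|^2)$ and Jensen's inequality.

For the second, let $z:=\langle y,k\rangle$ and $L:=b+\|y\|^2+\|k\|^2\le W$. Then
\[
L^2-4z^2\ge(b+\|y\|^2)^2-2H\|y\|^2\ge\|y\|^2(2b+\|y\|^2-2H)\ge\|y\|^2W.
\]
Averaging $\langle h,G_b(B+h)\rangle$ over $\pm h$ gives
\[
\frac{L\|k\|^2-2z^2}{L^2-4z^2}\ge\frac{\|k\|^2}W-\frac{2z^2}{\|y\|^2W}.
\]
Now use $E_U\|k\|^2=(m-1)H/m$ and $E_Uz^2=\|y\|^2H/m$.

For the third, note that $\|G_b(x)\|^2\le1/(2b+\|Px\|^2)$. The average of this bound over $x=B\pm h$ is
\[
\frac1{L+b-4z^2/(L+b)}\le\frac1{2b+\|y\|^2-3\|k\|^2}\le\frac1W.
\]

The quantities $\psi$, $b$ and $h$ do not depend on $Z$. Gaussian integration by parts and \eqref{eq:three} therefore bound the conditional gain from below by
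\[
(m-3)^2E\frac{2aQ(\tau+\eta Q/m)-a^2Q^2}W.
\]
Since $W=\|y\|^2+(4\rho_0+\eta)Q$ increases with $Q$, \eqref{eq:cheb} shows that this is at least $(m-3)^2a(2f-a)E[Q^2/W]$, as claimed.
\end{proof}

\subsection{Theorem~\ref{thm:main}}\label{apx:main}
\begin{proof}
For every $\sigma$ we have $\psi^*\le F$, so Proposition~\ref{prop:known} gives all the weak inequalities. For $\psi=\kappa\psi^*$, part (a) of the proposition gives a gain of at least $(m-3)^2\kappa^2E[(\psi^*)^2/\|PY\|^2]$. By Cauchy--Schwarz,
\[
E\frac{(\psi^*)^2}{\|PY\|^2}\ge\frac{(E\psi^*)^2}{E\|PY\|^2}.
\]
By unbiasedness, $E\|PY\|^2\le\|P\mu\|^2+\calR(\alg)$. This proves \eqref{eq:gain}.

If $\alg$ is not a selection rule, then by \eqref{eq:nearest} $\psi^*>0$ on a set of datasets of positive Lebesgue measure. That set has positive probability at every parameter, which gives strictness in (a) and (b).

For (c), the rotated run is unbiased and is covered by Proposition~\ref{prop:known}(a). It has the same risk and the same law of $\psi^*$ as $\alg$.
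\end{proof}

\subsection{Theorem~\ref{thm:converse}}\label{apx:converse}
\begin{lemma}\label{lem:dict}
If $\calR(\delta)\le m\sigma_1^2$ for all $\mu,\sigma$, then $\delta(\XX)=X_1$ almost everywhere.
\end{lemma}
\begin{proof}
The assumption implies $E\|\delta-X_1\|^2\le4m\sigma_1^2$. Take $\sigma_2=\dots=\sigma_n=1$, and integrate over $\mu$ against the standard normal density $\varphi$. As $\sigma_1\to0$, the marginal density of $\XX$ converges pointwise to $\varphi(x_1)\prod_{i\ge2}\varphi(x_i-x_1)>0$. By Fatou's lemma, $\|\delta-x_1\|^2$ has integral zero against this limit.
\end{proof}

\begin{proof}[Proof of the theorem]
\emph{Sufficiency.} Reflection through the affine hull of $X_1,\dots,X_n$ fixes the data. It therefore fixes the output of an isotropic algorithm, which must lie in that hull. So the residuals are attainable, and Proposition~\ref{prop:known}(a) applies.

\emph{Necessity.} Let $\psi$ be safe. Dictators are isotropic, so Lemma~\ref{lem:dict} gives
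\begin{equation}\label{eq:zero}
\psi(\XX-X_1)=0\quad\text{almost everywhere.}
\end{equation}
Suppose that $\psi(\rr^0)>2\psi^*(\rr^0)$, where $\sum_iw_ir^0_i=0$ and $\sum_iw_i=1$. Then $\psi(\rr^0)>2F_\lambda(\rr^0)$ for some $\lambda$ in the interior of $\Delta$. Write $X_w:=\sum_iw_iX_i$ and
\[
K:=\{\XX:\ \psi(\XX-X_w)>2F_\lambda(\XX-X_w)\}.
\]
This set is open and contains $\rr^0$. It is invariant under shifts, scalings and orthogonal maps. Define $\alg(\XX):=X_w$ on $K$ and $\alg(\XX):=X_1$ elsewhere. Then $\alg$ is isotropic.

Take $\sigma_i^2=1/\lambda_i$, so that $\tau=1$ and $\lambda^\sigma=\lambda$. In \eqref{eq:scale}, $a>2f>0$ on the event $S\in K$, which has positive probability. By \eqref{eq:zero}, $a=0$ almost surely off this event. Both $a$ and $\eta$ are bounded, because $S$ is bounded and $\psi$ is continuous.

Let $\mu=t\xi$, where $\xi\perp\vec1$ is a unit vector, and let $t\to\infty$. The law of $S$ does not depend on $t$. By Lemma~\ref{lem:u}, $t^2u_1(t\xi+x)\to1$ and $t^2u_1(t\xi+x)\le6+2\|x\|^2$. The identity \eqref{eq:exact} holds for any value of $a$, so dominated convergence gives
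\[
t^2\big(\calR(\alg)-\calR(\Eb^\psi_\alg)\big)\longrightarrow(m-3)^2N(N+2)E[a(2f-a)]<0.
\]
This contradicts safety.
\end{proof}

For the example after the theorem, the plain mean equals $B$, so $\eta=0$ and $a=\tau/(m-1)$. Then \eqref{eq:exact} equals $(m-3)^2u_\tau(\mu)Na\,(2\tau-(N+2)a)$. This is negative when $n\ge3$.

\subsection{Theorem~\ref{thm:dictator}}\label{apx:dictator}
Dictators are admissible by Lemma~\ref{lem:dict}. For the other claims, let $D:=(X_i-X_n)_{i<n}\in\R^N$. It is independent of $B$, and its density is proportional to $e^{-Q/2}$, with $Q$ as in \eqref{eq:Q}. By shift equivariance, $h:=\alg(\XX)-B$ is a function of $D$ and $\lambda=\lambda^\sigma$.

\begin{lemma}\label{lem:crit}
Let $\gamma=\gamma(D)\in[0,1]$ be nonzero on a set of positive measure. Suppose that, for some constant $C$ and all $\sigma$,
\begin{equation}\label{eq:crit}
E\gamma^2\le C\,E[\gamma\min(1,\tau+\|h\|^2)].
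\end{equation}
Then some algorithm has strictly smaller risk than $\alg$ at every $\mu,\sigma$.
\end{lemma}
\begin{proof}
Let $Y:=O^\top\alg(O\XX)$ with $O$ uniform orthogonal, and evaluate $\gamma$ on the dataset $O\XX$. Put $t:=\|Y-\mu\|$. The pair $(\alg(O\XX)-O\mu,\gamma)$ is independent of $O$ and has the same law as without rotation. So $Y$ has the risk of $\alg$. Given $(t,\gamma)$, it is uniform on the sphere of radius $t$ about $\mu$.

Consider $Y-\epsilon\gamma g(Y)$, where $g(y):=y/(1+\|y\|^2)$. Put $M:=1+\|\mu\|^2+t^2$. Since $\operatorname{div}g\ge(m-2)/(1+\|y\|^2)$, the divergence theorem and Jensen's inequality give
\[
E[\langle Y-\mu,g(Y)\rangle\mid t,\gamma]\ge\frac{(m-2)t^2}{mM}\ge\frac{t^2}{3M}.
\]
Also, $M\le1+2\|Y\|^2+3t^2$, so $\|g(Y)\|^2\le1/(1+\|Y\|^2)\le(2+3t^2)/M$. With $I:=E[\gamma t^2/M]$, the gain is at least
\[
\frac23\epsilon I-\epsilon^2\Big(\frac{2E\gamma^2}{1+\|\mu\|^2}+3I\Big).
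\]
Given $D$, the error of $\alg$ is $\sqrt\tau Z+h$. Its squared norm is at least $\tau+\|h\|^2$ when $\|Z\|\ge1$ and $\langle Z,h\rangle\ge0$. This event has probability at least $1/4$. Moreover, $t^2/M\ge\min(1,t^2)/(2+2\|\mu\|^2)$. Hence \eqref{eq:crit} gives
\[
0<\frac{E\gamma^2}{1+\|\mu\|^2}\le8CI.
\]
The gain is thus at least $\epsilon I\,(2/3-\epsilon(16C+3))$, which is positive for $\epsilon=1/(48C+9)$. Averaging the output over $O$ removes the randomization and does not increase the risk.
\end{proof}

It remains to construct $\gamma$. Put $\omega:=\tau^{-1}\sum_{i<k}\lambda_i\lambda_k$ and $\ell:=\min(1,1/\omega)$. Since $2\sum_{i<k}\lambda_i\lambda_k=1-\sum_i\lambda_i^2$, we have
\begin{equation}\label{eq:tau}
\tau\ge\tfrac12(1-\max_i\lambda_i)\,\ell.
\end{equation}
Below, $\lesssim$ and $\gtrsim$ hide constants that do not depend on $\sigma$. The normalizing constant of the density of $D$ cancels in \eqref{eq:crit}.

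\begin{proof}[Proof of (i)]
There are $d\in(0,1)$ and a set $K\subset\R^N$ of positive measure on which
\[
\min_i\|\alg(\XX)-X_i\|\ge d,\qquad d\le\|X_i-X_k\|\le1/d\quad(i\ne k).
\]
If some $\lambda_k\ge1-d^2/2$, then on $K$ we have $\|B-X_k\|\le d/2$, and so $\|h\|\ge d/2$. Otherwise \eqref{eq:tau} gives $\tau\ge d^2\ell/4$. In both cases
\begin{equation}\label{eq:floor}
\min(1,\tau+\|h\|^2)\ge d^2\ell/4\quad\text{on }K.
\end{equation}

Let $D^0\in K$ be a Lebesgue density point of $K$. Each $q_{ik}(D):=\|X_i-X_k\|^2$ is a convex quadratic form. Its derivative at $D^0$ in the direction $D^0$ is positive. Hence there are an open cone $\Omega$ around that direction and constants $c_1,c_2>0$ such that
\[
c_1\|x\|\le q_{ik}(D^0+x)-q_{ik}(D^0)\le c_2\|x\|
\]
for all $i<k$ and all $x\in\Omega$ with $\|x\|\le1$. By \eqref{eq:Q}, for such $x$,
\[
c_1\omega\|x\|\le Q(D^0+x)-Q(D^0)\le c_2\omega\|x\|.
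\]
Let $\Omega_1:=\{x\in\Omega:\|x\|\le1,\ D^0+x\in K\}$. Define $\gamma(D^0+x):=\|x\|$ for $x\in\Omega_1$, and $\gamma:=0$ elsewhere.

Since $D^0$ is a density point, $\Omega_1\cap\{\|x\|\le\ell\}$ has measure $\gtrsim\ell^N$, uniformly in $\ell\in(0,1]$. At least half of this measure lies where $\|x\|\gtrsim\ell$. Dropping the common factor $e^{-Q(D^0)/2}$ and the normalizing constant, we obtain
\[
E\gamma^2\lesssim\int_{\|x\|\le1}\|x\|^2e^{-c_1\omega\|x\|/2}\,dx\lesssim\ell^{N+2},
\qquad E\gamma\gtrsim e^{-c_2/2}\ell^{N+1}.
\]
Thus $E\gamma^2\lesssim\ell E\gamma$. Together with \eqref{eq:floor}, this is \eqref{eq:crit}.
\end{proof}

\begin{proof}[Proof of (ii)]
By (i), we may assume that $\alg$ is a selection rule. As it is not a dictator, it selects two workers, say $1$ and $2$, each on a set of positive measure. By scale equivariance these sets are cones. For a small $d\in(0,1)$, both cones
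\[
K_j:=\{D:\ \alg(\XX)=X_j,\ \|X_i-X_k\|\ge d\|D\|\text{ for all }i\ne k\},\qquad j=1,2,
\]
have positive measure. On them, $d^2\omega\|D\|^2\le Q\le4\omega\|D\|^2$. Define $\gamma:=\|D\|^2$ on $(K_1\cup K_2)\cap\{\|D\|\le1\}$, and $\gamma:=0$ elsewhere. Dropping the normalizing constant,
\[
E\gamma^2\lesssim\int_{\|D\|\le1}\|D\|^4e^{-d^2\omega\|D\|^2/2}\,dD\lesssim\ell^{(N+4)/2}.
\]
If some $\lambda_k\ge1-d/4$, choose $j\in\{1,2\}$ with $j\ne k$. Then $\|B-X_k\|\le d\|D\|/2$, so $\|h\|\ge d\|D\|/2$ on $K_j$. Otherwise \eqref{eq:tau} gives $\tau\ge d\ell/8$, and we take $j=1$.

In both cases, on $K_j\cap\{\|D\|^2\le\ell\}$ we have $Q\le4$ and $\min(1,\tau+\|h\|^2)\ge d^2\|D\|^2/8$. Integrating over this set gives
\[
E[\gamma\min(1,\tau+\|h\|^2)]\gtrsim\ell^{(N+4)/2},
\]
which proves \eqref{eq:crit}.
\end{proof}

\subsection{Proposition~\ref{prop:eval}}\label{apx:eval}
\begin{proof}
By the law of large numbers, $\langle X_i-\mu,X_k-\mu\rangle/m\to\sigma_i^2\mathbf 1_{i=k}$ in probability. Hence $F_\lambda(\rr)$ converges in probability, uniformly on $\Delta$, to the function minimized in the definition of $v^*$. At $\lambda^\sigma$ that function equals $\tau+(v-\tau)=v$. So $\psi^*\to v^*\le v$ and $F\to v$. Likewise $\|PY\|^2/m\to s^2+v$.

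Proposition~\ref{prop:known}(a) and Fatou's lemma now bound the lower limit by $v^*(2v-v^*)/(s^2+v)$. This is the stated bound.

For $w_i=1/n$, completing the square gives
\[
\frac{\lambda_i(1-\lambda_i)}{n-1}+\Big(\frac1n-\lambda_i\Big)^2
=\frac{n-2}{n-1}\Big(\lambda_i-\frac1{2n}\Big)^2+\frac{3n-2}{4n^2(n-1)}\ge\frac3{4n^2}.
\]
Thus $v^*\ge3v/4$, and the bracket is at least $15/16$. If all $\sigma_i$ are equal, the sum over $i$ is minimized at $\lambda_i=1/n$, so $v^*=v$.
\end{proof}

\end{document}
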